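\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}
\usepackage[letterpaper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\IN}{\textnormal{\textsc{in}}}
\newcommand{\OUT}{\textnormal{\textsc{out}}}

\title{Local Distributed Mechanisms as Posted Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A local distributed mechanism is an auction among the nodes of a network in which winners and payments are found in few communication rounds. For agents with weights in $\{0,\dots,W\}$, Hirvonen and Ranjbaran proved that every monotone LOCAL algorithm for a binary optimisation problem gives a truthful mechanism with the same running time, provided that its execution is trusted. We prove this in one paragraph, for maximisation and minimisation together and without case distinctions, using the classical view of a truthful mechanism as a posted price.

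The same view gives a larger simplification when the agents run the algorithm themselves, with outputs and payments visible to neighbours and with penalties for detected deviations. The known $\Delta$-approximation mechanism for weighted independent set in this model breaks ties by a colouring built from joint coin flips. We show that each agent can instead choose its own tie-breaker. A single induction proves that following the protocol is a weak ex-post Nash equilibrium. On $n$-node graphs of maximum degree $\Delta$ the protocol takes $O(\Delta W+\log n)$ rounds with high probability. The earlier bound was $O(W\log n)$ for constant $\Delta$.
\end{abstract}

\section{Introduction}

A mechanism has to allocate resources using information that only the participants possess, and so it has to make honesty worth their while. The simplest way to do this is a price tag. A customer who values an item at $w$ and sees the price $q$ can gain at most $\max\{w-q,0\}$, and gains exactly this by buying when $w\ge q$. The second-price auction~\cite{Vic61} works for the same reason: each bidder faces a price, the highest competing bid, over which it has no influence.

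Hirvonen and Ranjbaran~\cite{HR} introduced \emph{local distributed mechanisms}, in which the bidders are the nodes of a network and a fast distributed algorithm takes the place of the auctioneer. They consider two models. In the \emph{trusted} model an agent controls only its bid. In the \emph{consistent} model it also controls its messages and its computation. Their main theorem turns any monotone LOCAL algorithm for a binary optimisation problem into a truthful mechanism in the trusted model. For weighted independent set they also give a mechanism with small messages and a mechanism in the consistent model.

In this work we prove all three results by finding the price tag. For each agent we exhibit a number $q$ that it cannot affect, and compare everything it can do with the single quantity $\max\{w-q,0\}$.

\subsection{Our contribution}

Throughout, weights are integers in $\{0,\dots,W\}$, as in~\cite{HR}. No result of that paper is used in our proofs, and neither is Myerson's Lemma.

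We start with the general transformation (Theorem~\ref{thm:main}, which is Theorem~2 of~\cite{HR}). The original proof has one lemma for locality and one for incentives. The latter goes through the four combinations of winning and losing with a true and a false bid, and leaves minimisation to an analogous argument. We erase the agent's own bid from its local view. What remains determines the price, which is therefore both local and outside the agent's control, and one inequality finishes the proof for both kinds of problem. The gain here is modest. The original proof is already short, its simulation idea is retained, and the inequality is the textbook one~\cite{Nis07}. For this theorem we claim a shorter argument but no new idea.

The substantial simplification concerns the consistent model (Theorem~\ref{thm:consistent}, which implies Theorem~4 of~\cite{HR}). The original proof builds a colouring from repeated pairwise coin flips, shows that it terminates and resists manipulation, characterises critical prices through a dependency graph, and then examines the possible lies of winners and of losers. We drop the colouring and let each agent add a private random fraction to its bid. An agent can rig its fraction, but this decides its outcome only when its weight equals its price, and then it is indifferent. The whole incentive analysis is Lemma~\ref{lem:price}, which compares an arbitrary execution with the execution from which the agent has been deleted. It never needs to ask what the lie was. For constant $\Delta$ the running time improves from $O(W\log n)$ to $O(W+\log n)$ rounds, both with high probability.

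With fractions taken from an ordinary colouring, the same lemma gives the mechanism for the trusted CONGEST model (Theorem~\ref{thm:congest}, which is Theorem~3 of~\cite{HR}), with no separate proof of monotonicity.

\subsection{Open questions}

\begin{enumerate}
\item \emph{Covering problems.} Lemma~\ref{lem:price} finds a neighbour that can enforce an agent's price. Is there a counterpart for vertex cover or dominating set, where the selected agents are paid?
\item \emph{Faster tie-breaking.} Can the $\log n$ term in Theorem~\ref{thm:consistent} be lowered to $\log^* n$? Our argument needs the order among the other agents to be out of a deviator's reach, which an interactive colouring algorithm need not guarantee.
\end{enumerate}

\subsection{Related work}

The link between monotonicity and truthfulness is due to Myerson~\cite{Mye81}. Reading a truthful mechanism as an offer at a bid-independent price is standard; see Goldberg et al.~\cite{GHKSW06} and Nisan~\cite{Nis07}. Hassidim, Mansour, and Vardi~\cite{HMV13} study allocations and payments that can be found by local computation algorithms, a query model related to LOCAL.

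The greedy allocation and its payments are those of~\cite{HR}. Charging a winner for the first bidder that it alone excludes goes back to Lehmann, O'Callaghan, and Shoham~\cite{LOS02}, and the approximation argument is the usual one for greedy independent sets~\cite{STY03}. Keeping an agent's payment out of its own hands is in the spirit of the partition principle of Parkes and Shneidman~\cite{PS04}. Counting monotone paths under random priorities is a known technique, used for example by Nguyen and Onak~\cite{NO08}.

Collet, Fraigniaud, and Penna~\cite{CFP18} study symmetry breaking among selfish nodes. Salevemula and Pai~\cite{SP25} compute maximal independent sets with rational agents and, like~\cite{HR}, have neighbours generate randomness jointly. The proof in~\cite{HR} already tolerates some manipulation of an agent's own colour. Our observation is that the payments allow the agent to be given full control of it.

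\section{Preliminaries}

\subsection{Mechanisms for binary optimisation} \label{ssec:mechanisms}

The agents are the nodes of a graph $G=(V,E)$ with $n$ nodes and maximum degree $\Delta\ge1$. Agent $v$ has a private weight $w(v)\in\{0,\dots,W\}$, where $W\ge1$, and reports a bid $b(v)$ from the same set. A \emph{binary optimisation problem} asks for a feasible set of nodes of maximum or minimum total weight. Being selected is worth $w(v)$ to $v$ in a maximisation problem and $-w(v)$ in a minimisation problem. Not being selected is worth $0$. Utility is this value minus the payment. A mechanism is \emph{truthful}, or \emph{incentive-compatible}, if bidding $w(v)$ maximises the utility of $v$ whatever the others bid.

In a minimisation problem we negate all weights and bids. Then both kinds of problem have the same description: weights and bids lie in a set $B$, either $\{0,\dots,W\}$ or $\{-W,\dots,0\}$, and being selected is worth $w(v)$. An algorithm is \emph{monotone} if a selected agent stays selected when its bid alone is raised. The \emph{critical price} of $v$ is the least bid in $B$ with which it is selected, given the other bids; we set $\min\emptyset=W+1$. Selected agents pay their critical prices and the others pay nothing. Undoing the negation gives the definitions of~\cite{HR} for minimisation, where a selected agent receives the largest bid with which it would have been selected.

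\subsection{Distributed computing}

In the LOCAL model~\cite{Lin92,Pel00} nodes have unique identifiers of $O(\log n)$ bits and exchange arbitrary messages with their neighbours in synchronous rounds. Local computation is free. The CONGEST model limits messages to $O(\log n)$ bits, and there a weight is assumed to fit in a message. In the \emph{trusted} version of either model, the algorithm is executed faithfully on the submitted bids.

The \emph{$T$-view} of $v$ is the labelled part of the network that $v$ learns when all nodes forward everything they know for $T$ rounds. It determines the output of $v$ in any $T$-round algorithm, because a node's next state is determined by its own state and those of its neighbours. As in~\cite{HR}, the nodes can use the running time bound $T=T(n,\Delta,W)$ of the given algorithm.

\subsection{Notation}

We write $z^+=\max\{z,0\}$, and $[P]$ is $1$ if the statement $P$ holds and $0$ otherwise. The set of neighbours of $v$ is $N(v)$, and $G-v$ is the graph with $v$ deleted. \emph{With high probability} means with probability at least $1-n^{-c}$, for any constant $c>0$ fixed in advance.

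\section{Local mechanisms from monotone algorithms}

\begin{theorem} \label{thm:main}
Let $A$ be a monotone $T$-round LOCAL algorithm for a binary maximisation or minimisation problem. Allocating by $A$ and charging critical prices is truthful, and both the allocation and the payments can be computed in $T$ rounds in the trusted LOCAL model.
\end{theorem}

\begin{proof}
Fix an agent $v$ of weight $w$ and the bids of the others, and let $H$ be the $T$-view of $v$ with its own bid erased. Whether $A$ selects $v$ on bid $x$ is a function $f(x,H)\in\{0,1\}$. After $T$ rounds $v$ knows $H$, and hence its critical price $q=\min\{x\in B: f(x,H)=1\}$, which does not depend on its bid. Monotonicity says that $f(x,H)=[x\ge q]$. So $v$ knows its outcome and its payment, and bidding $x$ gives it utility
\[
(w-q)\,[x\ge q]\;\le\;(w-q)^+\;=\;(w-q)\,[w\ge q].
\]
The right-hand side is the utility of bidding $w$.
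\end{proof}

If $A$ is randomised and is monotone for each outcome of its coins, the proof applies with the coins included in $H$.

\section{A posted price for weighted independent set} \label{sec:is}

We now turn to independent sets. As in~\cite{HR}, agent $v$ obtains the value $w(v)$ if it is selected and none of its neighbours is, and the value $0$ otherwise. An independent set is a \emph{$\Delta$-approximation} if its weight is at least $1/\Delta$ times the optimum.

\begin{theorem} \label{thm:congest}
In the trusted CONGEST model, maximum-weight independent set with weights in $\{0,\dots,W\}$ has a truthful $\Delta$-approximation mechanism that runs in $O(\Delta W+\log^* n)$ rounds.
\end{theorem}

One protocol serves for this theorem and for the next. Each node $x$ has an \emph{offset} $r(x)\in[0,1)$ and a \emph{key} $k(x)=b(x)+r(x)$. The offsets will be chosen so that adjacent keys differ. Since bids are integers, $k(x)\le k(y)$ implies $b(x)\le b(y)$. Node $x$ acts as follows.
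\begin{enumerate}
\item Send $k(x)$ to all neighbours and wait for their keys. Call a neighbour \emph{higher} if the key it sent exceeds $k(x)$.
\item Wait for a \emph{verdict}, \IN{} or \OUT{}, from every higher neighbour. Then send all neighbours the verdict \IN{} if no higher neighbour said \IN{}, and \OUT{} otherwise. If exactly one higher neighbour said \IN{}, attach a \emph{bill} for the amount $b(x)$ to the verdict sent to that neighbour.
\item Wait for the remaining verdicts, output your own, and stop. If it is \IN{}, you are selected and pay the largest bill received, or $0$ if there is none. If it is \OUT{}, pay $0$.
\end{enumerate}
Malformed or repeated messages are ignored. Lemma~\ref{lem:greedy} describes what the protocol computes and Lemma~\ref{lem:price} deals with incentives.

\begin{lemma} \label{lem:greedy}
Suppose that adjacent keys differ and all nodes follow the protocol. The selected set $I$ is independent, and it is a $\Delta$-approximation if the bids are truthful. If no path with increasing keys has more than $L$ nodes, the protocol ends within $L+1$ rounds.
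\end{lemma}

\begin{proof}
A node is in $I$ exactly when it has no higher neighbour in $I$, so $I$ is independent. Map each node of an optimal set $I^*$ to itself if it is in $I$, and to a higher neighbour in $I$ otherwise. With truthful bids this does not decrease its weight. A node of $I\cap I^*$ is the image of itself alone, and any other node of $I$ is the image of at most $\Delta$ nodes. Hence $w(I^*)\le\Delta\,w(I)$. Finally, by induction on $\ell$, a node sends its verdict by round $\ell+1$ if every increasing path starting from it has at most $\ell$ nodes.
\end{proof}

\subsection{The price that an agent cannot change}

Call the behaviour of an agent \emph{admissible} if it eventually sends each neighbour some key and some verdict, pays a non-negative amount, and, if it outputs \IN{}, pays at least the amount of each bill sent to it. Nothing else is required. Its messages may be false, late, different for different neighbours, and unrelated to its output.

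\begin{lemma} \label{lem:price}
Fix an agent $v$. Suppose that all other agents follow the protocol with fixed keys, adjacent ones being different. There is a number $q$, depending only on $G$, $v$, and these keys, such that
\begin{enumerate}
\item[(a)] every admissible behaviour gives $v$ utility at most $(w(v)-q)^+$, and
\item[(b)] following the protocol with bid $w(v)$, and with a key different from those of its neighbours, gives $v$ utility at least $(w(v)-q)^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J$ be the set that the protocol selects in $G-v$ with the given keys. Let $u$ be a node of $J\cap N(v)$ with the largest key, and put $\kappa=k(u)$ and $q=b(u)$. If $J\cap N(v)$ is empty, put $\kappa=-1$ and $q=0$.

Consider any execution on $G$ in which $v$ is admissible. Every other node reaches a verdict, since in step~2 it waits only for $v$ and for nodes with larger keys. We claim that
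\begin{equation} \label{eq:same}
\text{a node $x\ne v$ with $k(x)>\kappa$ says \IN{} if and only if $x\in J$.}
\end{equation}
Use induction from the largest key downwards. If $x\notin J$, it has a higher neighbour in $J$. That neighbour says \IN{}, so $x$ says \OUT{}. If $x\in J$, then $x$ is not adjacent to $v$, by the choice of $\kappa$. Its higher neighbours lie outside $J$ and so say \OUT{}. Hence $x$ says \IN{}.

(a) Payments are non-negative, so $v$ can have positive utility only if it is selected and no neighbour is. It suffices to show that it then pays at least $q$. This is clear if $u$ does not exist. Otherwise, the higher neighbours of $u$ other than $v$ lie outside $J$, and they say \OUT{} by~\eqref{eq:same}. As $u$ is not selected, $v$ must be the one higher neighbour that told it \IN{}. So $u$ bills $v$ for $q$.

(b) Now the selected set is independent, and bills to $v$ come only from nodes with smaller keys. No bill exceeds $w(v)$, so the utility of $v$ is non-negative. It remains to treat $w(v)>q$, in which case $k(v)\ge q+1>\kappa$. A neighbour of $v$ with key above $\kappa$ lies outside $J$, so it has a higher neighbour in $J$, which says \IN{} by~\eqref{eq:same}. It therefore says \OUT{} and does not bill $v$. Every other neighbour of $v$ has key at most $\kappa$, so it is not higher than $v$ and bids at most $q$. Thus $v$ is selected and pays at most $q$.
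\end{proof}

\subsection{Proof of Theorem~\ref{thm:congest}}

\begin{proof}
A proper colouring $\phi\colon V\to\{0,\dots,\Delta\}$ can be computed deterministically in $O(\Delta+\log^* n)$ CONGEST rounds~\cite{BEG22}. Compute one without looking at the bids, and run the protocol with $r(x)=\phi(x)/(\Delta+1)$. Adjacent keys differ for all bids, and there are only $(W+1)(\Delta+1)$ possible keys. Lemma~\ref{lem:greedy} gives the approximation ratio and the running time. Keys, verdicts, and bills have $O(\log n)$ bits. Running the protocol on a false bid is admissible and leaves the other keys unchanged, so Lemma~\ref{lem:price} gives truthfulness.
\end{proof}

\section{Mechanisms run by the agents}

Lemma~\ref{lem:price} already allows an agent to lie in its messages. To remove the trusted execution, we only need offsets that no other agent can influence.

\subsection{Modelling strategic execution} \label{ssec:model}

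In the \emph{consistent strategic LOCAL model}~\cite[Section~5.1]{HR} an agent may compute and send whatever it likes, but all its neighbours see its actual final output and payment. If one agent's information proves that a particular other agent has deviated, the deviator suffers a penalty that outweighs any gain (a fine of $W$ is enough here). Evidence of a deviation cannot be forged. A protocol is a \emph{weak ex-post Nash equilibrium} if, for all graphs and weights, no agent can raise its expected utility by deviating while the others bid truthfully and follow the protocol. Indifferent agents are assumed to follow it.

We make two conventions of this model explicit. First, the auction only collects money, so an agent cannot declare a negative payment. Second, stalling gains nothing: an agent that never produces an output is not selected, and one that produces an output while withholding a required message is detected by the intended recipient.

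\subsection{Letting each agent break its own ties}

Each agent $x$ draws its own offset $r(x)$ uniformly at random from $[0,1)$ and runs the protocol of Section~\ref{sec:is}. Nobody checks that the draw was fair.

\begin{theorem} \label{thm:consistent}
For weights in $\{0,\dots,W\}$, bidding truthfully and following this protocol is a weak ex-post Nash equilibrium in the consistent strategic LOCAL model of Section~\ref{ssec:model}. When all agents do so, the protocol almost surely computes a $\Delta$-approximation of maximum-weight independent set, and it ends in $O(\Delta W+\log n)$ rounds with high probability.
\end{theorem}

\begin{proof}
Honestly drawn keys are almost surely distinct. Fix an agent $v$ and condition on the offsets of the others. If $v$ withholds a key or a verdict, it is either unselected or detected. If it outputs \IN{} and pays less than some bill, the sender of that bill sees this and detects the deviation. So inadmissible behaviour gives utility at most $0$. By Lemma~\ref{lem:price}, admissible behaviour gives at most $(w(v)-q)^+$, and honest behaviour almost surely gives at least this much. Averaging over the offsets proves the equilibrium claim.

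By Lemma~\ref{lem:greedy} it remains to bound the length of increasing paths. The vector of keys along a fixed path with $\ell$ nodes is uniform on a unit cube inside $[0,W+1)^\ell$. The increasing vectors in $[0,W+1)^\ell$ have total volume $(W+1)^\ell/\ell!$, which therefore bounds the probability that the path is increasing. There are at most $n\Delta^\ell$ paths with $\ell$ nodes, so the probability that one of them is increasing is at most
\[
n\,\frac{\bigl(\Delta(W+1)\bigr)^\ell}{\ell!}\;\le\; n\left(\frac{e\Delta(W+1)}{\ell}\right)^{\ell}.
\]
For $\ell=\lceil 2e\Delta(W+1)+(c+1)\log_2 n\rceil$ this is at most $n2^{-\ell}\le n^{-c}$.
\end{proof}

Real-valued messages are only a convenience. Following M\'etivier et al.~\cite{MRSZ11}, two neighbours can carry out step~1 by exchanging their bids and then one binary digit of their offsets per round, until they find a difference. The probability that some edge needs more than $m$ digits is at most $n^2 2^{-m}$, so this adds $O(\log n)$ rounds with high probability. Lemma~\ref{lem:price} is unaffected, since its proof allows each neighbour of a deviating agent to classify that agent as higher or not in an arbitrary way.

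\end{document}
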